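# Compact Linear Programs for the Covering Steiner Problem and the Price of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering Steiner problem we are given an undirected graph with edge costs and $m$ groups of vertices, each with a requirement. We look for a cheapest tree containing the required number of vertices from every group. The $k$-MST problem has a single group. Konjevod and Ravi approximated the problem through a sequence of linear programs, the first of which can be off by a factor as large as the requirement. We ask whether one program of polynomial size, written down before the costs are known, can estimate the optimum.

Using sorting networks, we construct such programs. The integrality gap is below 3 for $k$-MST, at most 10 for any fixed number of groups, and polylogarithmic in general. We also prove that no such program can treat all vertices alike. For $k$-MST on the complete graph with $k=\lfloor n/2\rfloor$, a symmetric linear program with gap $\alpha$ has size $2^{\Omega(n/\alpha)}$, and a symmetric semidefinite program with that gap has size $2^{\Omega(\sqrt{n/\alpha})}$.

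## 1 Introduction

**1.1 Statement of the problem.** Let $G=(V,E)$ be an undirected graph with a root $r$ and $n$ other vertices. Let $g_1,\dots,g_m\subseteq V$ be *groups* with integer *requirements* $k_1,\dots,k_m$, and let $N$ be the size of the largest group. A tree is *feasible* if it contains $r$ and at least $k_i$ vertices of each $g_i$. For costs $c\in\mathbb R_+^E$, the least cost of a feasible tree is denoted by $OPT$. Unit requirements give the group Steiner problem, and the single group $V-r$ gives the rooted $k$-MST problem.

A *linear formulation of size $M$* is a set $P=\pi(\mathcal L\cap\mathbb R^M_+)$ that contains the incidence vector of every feasible tree, where $\mathcal L$ is an affine subspace and $\pi$ is an affine map into $\mathbb R^E$. In a *semidefinite formulation* the orthant is replaced by the cone of positive semidefinite $M\times M$ matrices. A formulation has *gap* at most $\alpha$ if
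$$c\cdot x\ge OPT/\alpha\qquad\text{for all }x\in P\text{ and all }c\ge0 .$$
Thus the constraints may depend on the graph, the groups and the requirements, but the costs enter only the objective.

Konjevod and Ravi [22] gave the first polylogarithmic approximation for the problem. Their linear program has one commodity for each unit of requirement, and its gap can be $k$ even for one group in a tree. They therefore round it, solve a new program for the residual requirements, and repeat. The better algorithms of Konjevod, Ravi and Srinivasan [23] and of Gupta and Srinivasan [17] also solve a sequence of programs. Im, Nagarajan and van der Zwaan [19] found a single relaxation with polylogarithmic gap on trees, which has exponentially many inequalities of the knapsack cover type [7]. For $k$-MST, Garg [14] and Arora and Karakostas [2] repair the usual relaxation by guessing vertices and deleting the distant ones, a step that depends on the costs. We know of no earlier formulation of polynomial size with bounded gap for $k$-MST.

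The usual programs are *symmetric*: relabeling the vertices only permutes their variables and constraints. Yannakakis [28] proved exponential lower bounds for symmetric formulations of matching, and doubted that asymmetry could help much. For maximum constraint satisfaction problems, arbitrary programs of polynomial size indeed approximate no better than a constant number of levels of the standard hierarchies [8, 25]. Separations are known for exact descriptions of polytopes. Kaibel, Pashkovich and Theis [20] gave a quasipolynomial one for matchings of logarithmic size. Fawzi, Saunderson and Parrilo [11] gave an exponential one for the parity polytope, under a group that includes sign changes.

**1.2 Results.** We construct, in polynomial time, linear formulations with the following gaps.

1. For arbitrary groups, $O(\log N\log m)$ if $G$ is a tree and $O(\log n\log N\log m)$ in any graph (Theorem 3.2).
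2. For one group in any graph, $8/3+\varepsilon$ for every fixed $\varepsilon>0$ (Theorem 4.3).
3. For any fixed number of groups in any graph, 10. The degree of the polynomial is $O(m^2)$ (Theorem 4.3).

We then consider $k$-MST on the complete graph with $k\le n/2$. If $k/\alpha$ is at least a suitable constant, every symmetric formulation with gap $\alpha$ has size $2^{\Omega(k/\alpha)}$ in the linear case and $2^{\Omega(\sqrt{k/\alpha})}$ in the semidefinite case (Theorem 5.1). For $k=\Theta(n)$, the linear bound is tight up to a factor $\log\alpha$ in the exponent and a polynomial factor in the size (Theorem 6.1).

In particular, for $k=\lfloor n/2\rfloor$ a linear program of polynomial size has gap below 3, while every symmetric semidefinite program of polynomial size has gap $\Omega(n/\log^2n)$. We know of no earlier separation of this kind for a graph problem under relabeling of the vertices.

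These results concern formulations. They do not improve the best approximation ratios, which are now $O(\log^2m)$ for the covering Steiner problem (Belgi and Nutov [6]) and below 2 for $k$-MST [29]. On trees, no efficiently constructible linear formulation has gap $O(\log^{2-\varepsilon}m)$ unless NP has quasipolynomial Las Vegas algorithms [18].

**1.3 Overview and contributions.** One of the residual programs of [22] is a good lower bound, but which one depends on the costs, and there are exponentially many candidates. We impose their commodity constraints all at once. The vertices of a group are fed into a sorting network, and the program describes the solution conditioned on the values along each route through the network. If $a$ vertices of a group with requirement $k$ are already covered, the outputs $a+1,\dots,k$ serve as the remaining commodities. Following them backward shows that each reaches an uncovered vertex. Following the inputs forward shows that no vertex is used twice. This two-way argument is the main new step in the upper bounds.

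The backward walk is the game of Karchmer and Wigderson [21], which was used to build relaxations by Bazzi, Fiorini, Huang and Svensson [5]; see also Fiorini, Huynh and Weltge [13]. Goemans [16] used sorting networks to describe the permutahedron. The conditioning is in the style of Balas [3] and Sherali and Adams [27].

For the lower bound we hide a variant of the two-star example of [22] inside a family of isomorphic trees. The passage from symmetry to low degree follows [28] and [11]. What remains is a degree bound for an inequality of knapsack type, related in spirit to the bounds of Kurpisz, Leppänen and Mastrolilli [24].

## 2 Linear programming formulation

**2.1 Assumptions.** We use the following conventions.

(1) The graph is connected, $r$ lies in no group, and $1\le k_i\le|g_i|$. Groups may overlap.

(2) In upper bounds on the gap all costs are positive. The general case follows by continuity.

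(3) Distances are shortest-path distances under $c$, and $\partial S$ is the set of edges with exactly one end in $S$. For a vector $y$ we write $y(S)=\sum_{v\in S}y_v$. Logarithms in asymptotic bounds are at least 1.

**2.2 The cut relaxation.** Let $Q_0$ be the set of $(x,y)\in[0,1]^E\times[0,1]^V$ with $y_r=1$ and
$$x(\partial S)\ge y_v\qquad\text{for all }v\in S\subseteq V-r.\tag{2.1}$$
One flow for each vertex describes $Q_0$ in polynomial size. The edge and vertex incidence vectors of a feasible tree form a point of $Q_0$. Multiplying a point of $Q_0$ by a number at least 1 and truncating its coordinates at 1 gives another point of $Q_0$.

**LEMMA 2.1.** *For $(x,y)\in Q_0$ there is a random tree $T\ni r$ with $\Pr[v\in T]\ge y_v$ for all $v$ and $\mathbf E[c(T)]\le2c\cdot x$. Moreover, the set $H=\{v:y_v\ge1/2\}$ lies in a tree of cost at most $4c\cdot x$.*

*Proof.* We use a theorem of Bang-Jensen, Frank and Jackson [4]. Suppose that in a digraph every vertex other than $r$ has in-degree at least its out-degree. Then for every $q$ there are $q$ arc-disjoint arborescences rooted at $r$ such that each $v$ lies in at least $\min\{q,\lambda(r,v)\}$ of them, where $\lambda(r,v)$ is the arc-connectivity from $r$ to $v$.

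By convexity we may assume that $(x,y)$ is a vertex of $Q_0$, hence rational. Choose $q$ so that $qx$ is integral, replace each edge $e$ by $qx_e$ arcs in each direction, and pick one of the $q$ arborescences at random. For the second claim, apply the first to the truncation of $(2x,2y)$. □

**2.3 The sorting network formulation.** Fix a group $g$ with requirement $k$. By the theorem of Ajtai, Komlós and Szemerédi [1], a sorting network with $|g|$ inputs and depth $D=O(\log|g|)$ can be built in polynomial time. Each comparator has two input wires and two output wires, which carry the maximum and the minimum. We identify the inputs of the network with the vertices of $g$ in any order. Its outputs are $o_1,\dots,o_{|g|}$. On the incidence vector of a set $B\subseteq g$, the wire $o_j$ carries 1 exactly when $j\le|B|$.

A *route* is a sequence of wires from an input of the network to an output, in which consecutive wires enter and leave a common comparator. Its *window* consists of its own wires and all wires of the comparators it passes. A *pattern* is an assignment of zeros and ones to a subset of some window. There are at most $|g|2^D$ routes, and a window has at most $3D+1$ wires, so the number of patterns is polynomial in $|g|$.

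A pattern is *illegal* if it assigns 0 to one of $o_1,\dots,o_k$, or if it assigns all four wires of a comparator in a way that the comparator does not allow.

For a nonempty polytope $Q\subseteq Q_0$, let $\hat Q=\{(\lambda,\lambda p):\lambda\ge0,\ p\in Q\}$. Define $\Phi_g(Q)$ as the set of points $p$ for which there are vectors $(\lambda_\sigma,p_\sigma)\in\hat Q$, one for each pattern $\sigma$, such that
$$\begin{aligned}
(\lambda_\emptyset,p_\emptyset)&=(1,p),\\
(\lambda_\sigma,p_\sigma)&=(\lambda_{\sigma_0},p_{\sigma_0})+(\lambda_{\sigma_1},p_{\sigma_1})
&&\text{if patterns }\sigma_0,\sigma_1\text{ extend }\sigma\text{ by the two values of one wire},\\
\lambda_\sigma&=0&&\text{if }\sigma\text{ is illegal},\\
y_v(p_\sigma)&=\sigma(v)\lambda_\sigma&&\text{if }\sigma\text{ assigns the input }v.
\end{aligned}\tag{2.2}$$
Here $y_v(p_\sigma)$ is the $y_v$-coordinate of $p_\sigma$. Note that $\lambda_\sigma=0$ forces $p_\sigma=0$, and that $\Phi_g(Q)\subseteq Q$.

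If the point $p$ of a feasible tree lies in $Q$, it also lies in $\Phi_g(Q)$. To see this, evaluate the network on the vertices of $g$ in the tree. Give the vector $(1,p)$ to the patterns that agree with this evaluation, and zero to the others.

Our formulations are the projections onto $x$ of the polytopes
$$Q_{t+1}=\bigcap_{i=1}^m\Phi_{g_i}(Q_t).$$
A system for $\hat Q$ is obtained from one for $Q$ by multiplying the right-hand sides by $\lambda$. Hence $Q_t$ has a description of size $(2mN)^{O(t)}n^{O(1)}$, which can be written in time polynomial in that size and does not involve $c$.

**2.4 Residual problems.** The next theorem is the only property of (2.2) that the rounding uses.

**THEOREM 2.2.** *Let $p=(x,y)\in\Phi_g(Q)$, and let $A\subseteq g$ satisfy $\rho=k-|A|\ge1$. Then $p$ is a convex combination $\sum_vz_vp^v$, over some vertices $v\in g\setminus A$, in which*
$$p^v\in Q,\qquad y_v(p^v)=1,\qquad z_v\le y_v/\rho .$$

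*Proof.* Let $a(w)$ be the value of the wire $w$ on input $A$. Under an assignment $\sigma$, call $w$ *marked* if $\sigma(w)=1$ and $a(w)=0$.

Consider a comparator and an assignment of its four wires that it allows. Suppose its inputs carry $i$ ones under this assignment and $i'$ ones under $a$. Its outputs are sorted in both cases, so exactly $\max\{0,i-i'\}$ of them are marked. At least that many inputs are marked. For each comparator and each such assignment, fix an injection $\iota$ from the marked outputs to the marked inputs.

A *trace* is a route $w_0,\dots,w_h$, together with a legal pattern $\sigma$ whose domain is the window of the route, such that:

- all the wires $w_i$ are marked;
- $\iota(w_i)=w_{i-1}$ for $i\ge1$;
- $w_h=o_j$ for some $j$ with $|A|<j\le k$.

We claim that for each such $j$ and each $v\in g$,
$$\sum_{\text{traces ending at }o_j}(\lambda_\sigma,p_\sigma)=(1,p),\qquad\sum_{\text{traces starting at }v}\lambda_\sigma\le y_v.\tag{2.3}$$

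For the equation, start from the pattern $\{o_j=1\}$. Its vector is $(1,p)$ because $\{o_j=0\}$ is illegal, and $o_j$ is marked because $j>|A|$. Suppose we have a final segment of a route and a pattern on its wires and comparators. If the first wire of the segment leaves a comparator, use (2.2) to split the pattern on the unassigned wires of that comparator. The results are patterns, since they lie in the window of any route ending with this segment. Discard the illegal ones, whose vectors are zero. In each of the others, extend the segment backward by $\iota$. These operations preserve the sum of the vectors, and in the end they produce every trace ending at $o_j$ exactly once.

For the inequality, note that no trace starts in $A$. For $v\notin A$, start from the pattern $\{v=1\}$, whose multiplier is $y_v$ by (2.2). Split in the same way, now moving forward. Discard a pattern if it is illegal or if the current wire is not in the image of $\iota$. Otherwise extend the segment by $\iota^{-1}$, which is well defined because $\iota$ is injective. The sum of the multipliers never increases, and every trace starting at $v$ is produced exactly once. This proves (2.3).

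Now define $(z_v,z_vp^v)$ as $1/\rho$ times the sum of $(\lambda_\sigma,p_\sigma)$ over the traces starting at $v$, and omit the vertices with $z_v=0$. These vectors lie in $\hat Q$. There are $\rho$ values of $j$, so by (2.3) the vectors sum to $(1,p)$ and $z_v\le y_v/\rho$. Every trace starting at $v$ has $\sigma(v)=1$, so $y_v(p^v)=1$. □

Applying (2.1) to each $p^v$ gives
$$x(\partial S)\ge z(S)\qquad\text{for all }S\subseteq V-r.\tag{2.4}$$
So the capacities $x$ support each of $\rho$ unit commodities ending in $g\setminus A$, and together these commodities deliver at most $y_v$ to each $v$. This holds for every $A$ simultaneously.

## 3 Rounding for many groups

Let $(x,y)\in Q_1$. As in [7, 17], we treat the large values first: by Lemma 2.1 we connect $H=\{v:y_v\ge1/2\}$ at cost at most $4c\cdot x$. For each group $g$ with $\rho=k-|g\cap H|\ge1$, apply Theorem 2.2 with $A=g\cap H$. This gives a probability vector $z$ on $g\setminus H$ that satisfies (2.4) and $z_v\le y_v/\rho\le1/(2\rho)$.

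**3.1 Basic rounding step.** Suppose first that $G$ is a tree. Let $\xi_v$ be the least value of $x$ on the path from $r$ to $v$, with $\xi_r=1$. Let $V_v$ consist of $v$ and its descendants. By (2.1) and (2.4),
$$\xi_v\ge y_v,\qquad\xi_v\ge z(V_v).\tag{3.1}$$
Delete the vertices with $\xi_v=0$. We use the experiment of Garg, Konjevod and Ravi [15]. Keep the edge from each $v$ to its parent $v'$ independently with probability $\xi_v/\xi_{v'}$, and let $T$ be the component of the root. Then $\Pr[v\in T]=\xi_v$ and $\mathbf E[c(T)]\le c\cdot x$. Also $\Pr[u,v\in T]=\xi_u\xi_v/\xi_{u\wedge v}$, where $u\wedge v$ is the lowest common ancestor.

**LEMMA 3.1.** *Let $C\subseteq g\setminus H$ and $|C|<\rho$. With probability at least $q=1/(16(1+\ln N))$, the tree $T$ contains at least $\rho/4$ vertices of $g\setminus(H\cup C)$.*

*Proof.* Let $X$ be the sum of $z_v/\xi_v$ over the vertices of $g\setminus(H\cup C)$ in $T$. Each term is at most $1/\rho$, so there are at least $\rho X$ such vertices. We have $\mathbf E[X]=1-z(C)\ge1/2$.

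Fix $u$ with $z_u>0$, and let $Z_0\le Z_1\le\dots\le Z_h=1$ be the values $z(V_w)$ as $w$ moves from $u$ to the root. By (3.1),
$$\sum_v\frac{z_v}{\xi_{u\wedge v}}\le1+\sum_{i=1}^h\frac{Z_i-Z_{i-1}}{Z_i}\le1+\ln\frac1{z_u}.$$
Hence $\mathbf E[X^2]\le\sum_uz_u(1+\ln(1/z_u))\le1+\ln N$. The Paley–Zygmund inequality gives $\Pr[X\ge\mathbf E[X]/2]\ge\mathbf E[X]^2/(4\mathbf E[X^2])\ge q$. □

**3.2 Amplification.** Run four batches of $\lceil q^{-1}\ln8m\rceil$ independent steps. Apply the lemma with $C$ equal to the set of vertices of $g\setminus H$ reached so far. Except with probability $1/(8m)$, a batch either leaves $g$ satisfied or adds at least $\rho/4$ new vertices to it. So all groups are satisfied with probability at least $1/2$. Conditioning on this event at most doubles the expected cost, and therefore $OPT=O(\log N\log m)\,c\cdot x$.

**3.3 General metrics.** Fakcharoenphol, Rao and Talwar [10] give a random weighted tree containing $V$ in which no distance shrinks and each distance grows by a factor $O(\log n)$ in expectation. Root this tree at $r$. For a tree edge $f$, let $S_f$ be the set of vertices of $V$ below it, and put $x'_f=\min\{1,x(\partial S_f)\}$.

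The cost of $x'$ in the tree is at most the sum, over $e\in E$, of $x_e$ times the tree distance between the ends of $e$. Its expectation is $O(\log n)\,c\cdot x$. The inequalities (3.1) hold for $x'$, so the rounding above applies. Finally, walking around a subtree and replacing each leg by a shortest path of $G$ at most doubles its cost. We have proved the following.

**THEOREM 3.2.** *The formulation $Q_1$ has size polynomial in $n$ and $m$. Its gap is $O(\log N\log m)$ if $G$ is a tree, and $O(\log n\log N\log m)$ in general.*

## 4 Rounding for few groups

Arora and Karakostas [2] guess a few vertices that are close to all of an optimal tree. Our formulation cannot know which vertices are close. We show that repeated use of Theorem 2.2 has the same effect as guessing.

Throughout this section $0<\varepsilon\le1/2$ and $\Delta>0$. The set $F\subseteq V$ contains $r$, and $U$ is the set of vertices within distance $\Delta$ of $F$.

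**4.1 Pieces.**

**LEMMA 4.1.** *For any tree $T$, the set $V(T)\cap U$ can be partitioned into pieces so that each piece can be joined to $F$ at a price of at most $4\Delta/\varepsilon$, and the prices sum to at most $(1+\varepsilon)c(T)+\Delta$.*

*Proof.* Delete the edges longer than $\Delta$ and root each component. While a component costs at least $\Delta/\varepsilon$, take a lowest vertex whose subtree costs that much. Each branch below it costs at most $2\Delta/\varepsilon$, so some of these branches form a subtree of cost between $\Delta/\varepsilon$ and $3\Delta/\varepsilon$. Cut this subtree off. Each component leaves one remainder of cost below $\Delta/\varepsilon$.

Join each resulting subtree that meets $U$ to $F$ by a path of length at most $\Delta$. For a subtree that was cut off, this adds at most an $\varepsilon$ fraction to its cost. The deleted edges pay for the paths of all remainders but one. Finally, assign each vertex of $V(T)\cap U$ to one subtree containing it. □

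**4.2 Rounding near $F$.** Put $\kappa=8/3$ if $m=1$, and $\kappa=9$ otherwise.

**LEMMA 4.2.** *Let $(x,y)\in Q_0$ satisfy $y_v=1$ on $F$ and $y(g_i\cap U)\ge k_i$ for all $i$. Then*
$$OPT\le\kappa(1+\varepsilon)\,c\cdot x+403m^2\Delta/\varepsilon .$$

*Proof.* Let $T_j$ be the trees of Lemma 2.1, with probabilities $\pi_j>0$. Each contains $F$.

*One group.* We combine two trees, as in [14]. Among the distributions on the $T_j$ under which the expected number of vertices of $g\cap U$ is at least $k$, take an extreme one of least expected cost. This cost is at most $2c\cdot x$. If the distribution uses one tree, we are done. Otherwise it uses two trees $T',T''$ with probabilities $1-\beta,\beta$. They contain $k'<k<k''$ vertices of $g\cap U$, where $k-k'=\beta(k''-k')$.

The tree $T''$ is feasible, so $OPT\le c(T'')$. Its pieces contain at least $k''-k'$ vertices of $g$ outside $T'$. Add these pieces to $T'$ in increasing order of price per such vertex, until the requirement is met. All but the last of them cost at most a $\beta$ fraction of the total price, so
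$$OPT\le(1+\varepsilon)\big(c(T')+\beta c(T'')\big)+5\Delta/\varepsilon .$$
Adding the two bounds with weights $\beta^2$ and $1-\beta$ gives
$$(1-\beta+\beta^2)\,OPT\le2(1+\varepsilon)\,c\cdot x+5\Delta/\varepsilon .$$
The claim follows because $1-\beta+\beta^2\ge3/4$.

*Several groups.* Connect $H=\{v:y_v\ge1/2\}\supseteq F$ at cost at most $4c\cdot x$. For each group with $\rho_i=k_i-|g_i\cap H|\ge1$, the set $g_i'=(g_i\cap U)\setminus H$ has $y(g_i')\ge\rho_i$. It suffices to reach $\rho_i$ vertices of each $g'_i$.

Cut every $T_j$ into pieces. As long as some $g'_i$ has fewer than $\rho_i$ reached vertices and some piece contains at least $\rho_i/(100m)$ of its unreached vertices, buy that piece. This buys at most $100m^2$ pieces. Then sample each piece of each $T_j$ independently with probability $\min\{1,2\pi_j\}$. Since $y_v\le1/2$ on $g'_i$, a vertex $v\in g'_i$ lies in a sampled piece with probability at least $1-e^{-2y_v}\ge5y_v/4$.

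Consider a group with $b<\rho_i$ vertices reached before the sampling, and let $Z$ count those newly reached by it. Then $\mu=\mathbf E[Z]\ge5\rho_i/4-b$. Hence $\mu-(\rho_i-b)$ is at least $\rho_i/4$ and also at least $\mu/5$.

Omitting one sampled piece lowers $Z$ by at most $\rho_i/(100m)$, and these decreases sum to at most $Z$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le\rho_i\mu/(100m)$. By Chebyshev's inequality, $\Pr[Z<\rho_i-b]\le1/(5m)$.

Thus all groups are satisfied with probability at least $4/5$. Conditioned on this event, the sampled pieces have expected price at most $\frac54\big(4(1+\varepsilon)c\cdot x+2\Delta\big)$. Adding the three costs proves the lemma. □

**4.3 Iteration.** Put
$$\Delta=\frac{\varepsilon^2\,OPT}{403m^2},\qquad\theta=\frac{(1-\varepsilon)\,OPT}{\kappa(1+\varepsilon)^2}.$$
Suppose that $p=(x,y)\in Q_{s+1}$ has $y_v=1$ on $F$ and $c\cdot x<\theta$. Let $(x',y')$ be the truncation of $(1+\varepsilon)p$. The conclusion of Lemma 4.2 is false for $(x',y')$, so some group $g$ with requirement $k$ has $y'(g\cap U)<k$.

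Let $A=\{v\in g\cap U:y'_v=1\}$ and $\rho=k-|A|$. Then $\rho\ge1$ and $(1+\varepsilon)\,y((g\cap U)\setminus A)<\rho$. Theorem 2.2 gives $p=\sum_vz_vp^v$ with $p^v\in Q_s$ and
$$z(V\setminus U)\ge1-\frac1{1+\varepsilon}\ge\frac\varepsilon2 .$$
A *step* replaces $p$ by $p^v$ with probability $z_v$, and adds $v$ to $F$ if $v\notin U$. It preserves the expectation of $c\cdot x$. It also preserves the condition $y=1$ on $F$, since a coordinate equal to 1 in $p$ equals 1 in every $p^v$.

**4.4 Cost.** Start from any point of $Q_t$ with $F=\{r\}$. Take steps until $c\cdot x\ge\theta$ or $t$ steps have been made.

The vertices of $F$ are more than $\Delta$ apart. Each ball of radius below $\Delta/2$ around a vertex of $F-r$ defines a cut of $x$-value at least 1, and balls with different centers are disjoint. Integrating over the radius gives $c\cdot x\ge(|F|-1)\Delta/2$. Since $\theta\le OPT$, at most $J=1+806m^2/\varepsilon^2$ vertices are ever added to $F$.

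Each step adds a vertex with probability at least $\varepsilon/2$, so the expected number of steps is at most $2J/\varepsilon$. If $t\ge2J/\varepsilon^2$, Markov's inequality shows that the process ends with $c\cdot x\ge\theta$ with probability at least $1-\varepsilon$. The starting point therefore costs at least $(1-\varepsilon)\theta$.

**THEOREM 4.3.** *For $0<\varepsilon\le1/2$ and a suitable $t=O(m^2/\varepsilon^4)$, the gap of $Q_t$ in any graph is at most $\kappa(1+\varepsilon)^2/(1-\varepsilon)^2$. In particular, $\varepsilon=1/50$ gives a formulation of size $(2mN)^{O(m^2)}n^{O(1)}$ whose gap is at most 10, and below 3 if $m=1$.*

## 5 Integrality gap of symmetric formulations

Let $G$ be complete, with the single group $V-r$ and requirement $k$. The symmetric group $S_n$ permutes $V-r$ and so acts on $\mathbb R^E$.

A linear formulation is *symmetric* if for every $\gamma\in S_n$ some permutation of the $M$ coordinates preserves $\mathcal L$ and induces $\gamma$ through $\pi$ [28]. A semidefinite formulation is *symmetric* if there is a real representation $\gamma\mapsto R_\gamma$ such that $Y\mapsto R_\gamma YR_\gamma^{\mathsf T}$ preserves $\mathcal L$ and induces $\gamma$ through $\pi$. This is the notion of equivariance in [11]; the $R_\gamma$ need not be permutation matrices.

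**THEOREM 5.1.** *There is a constant $\delta>0$ such that the following holds whenever $k\le n/2$ and $1\le\alpha\le\delta k$. A symmetric linear formulation with gap at most $\alpha$ has size at least $2^{\delta k/\alpha}$. A symmetric semidefinite formulation with gap at most $\alpha$ has size at least $2^{\delta\sqrt{k/\alpha}}$.*

Put $\ell=\lceil1400\alpha\rceil$ and $L=\lfloor(k-1)/(2\ell)\rfloor$. In the linear case put $d=\lfloor L/4\rfloor$ and suppose that $M<2^d$. In the semidefinite case put $d=\lfloor\sqrt L/6\rfloor$ and suppose that $M^2<2^d$. If $\delta$ is small enough, then $d\ge1$ and it suffices to reach a contradiction.

**5.1 The trees.** Take a set $A$ of $k-1$ non-root vertices. Divide it into sets $A_1,\dots,A_L$ of size $\ell$ and a set $A_0$ of size $a\ge\ell L$. Take disjoint sets $B_1,\dots,B_L$ of size $\ell$ outside $A+r$. Edges inside $A+r$ or inside one $B_i$ cost 0, and all other edges cost 1. Since $|A|<k$, we have $OPT\ge1$.

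Call $(u,w)\in\{0,1\}^L\times\{0,1\}^{A_0}$ *admissible* if $|w|=\ell|u|-1$, where $|\cdot|$ counts ones. Fix a center in each $A_i$ and $B_i$, $i\ge1$. For an admissible pair, the tree $T(u,w)$ consists of:

- for each $i$, a star with its center joined to $r$, spanning $A_i$ if $u_i=0$ and $B_i$ if $u_i=1$;
- leaves attached to $r$, namely the vertices of the sets $A_i$ with $u_i=1$ and the vertices $v\in A_0$ with $w_v=0$.

There are always $a+1$ leaves at $r$. So these trees are all isomorphic, and each has exactly $k$ non-root vertices. The cost of $T(u,w)$ is $|u|$.

Call a function on feasible trees *local* if, for some set $W$ of at most $d$ vertices, it is invariant under all even permutations that fix $W$ pointwise.

**LEMMA 5.2.** *If $f$ is local, then $f(T(u,w))$ depends on at most $d$ coordinates of the admissible pair $(u,w)$.*

*Proof.* Take the coordinates $u_i$ for which $W$ meets $A_i\cup B_i$, and the coordinates $w_v$ with $v\in W\cap A_0$. Suppose two admissible pairs agree on them. Then each vertex of $W$ has the same role in both trees: it has a given place in a common star, or it is a leaf at $r$, or it is absent. So some permutation fixing $W$ maps one tree to the other. If this permutation is odd, compose it with the exchange of two leaves at $r$ outside $W$. □

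**5.2 From symmetry to low degree.**

**LEMMA 5.3.** *In the linear case, $c(T)-1/\alpha$ is a sum of nonnegative local functions of $T$. In the semidefinite case, it is a sum of squares of linear combinations of local functions.*

*Proof.* After a change of basis, we may assume that the $R_\gamma$ are orthogonal. For each feasible tree $T$, let $Y_T$ be the point of least Euclidean norm among the feasible points of the program that project to $T$. It is unique, so the map $T\mapsto Y_T$ commutes with the symmetries.

The inequality $c\cdot x\ge1/\alpha$ is valid for the formulation. By duality,
$$c(T)-1/\alpha=\langle Z,Y_T\rangle+\beta$$
for some $Z$ in the cone and some $\beta\ge0$. In the semidefinite case we apply duality inside the smallest face of the cone containing the feasible set, where Slater's condition holds.

*Linear case.* The coordinate functions of $Y_T$ are nonnegative and are permuted by $S_n$. So each has a stabilizer of index at most $M<\binom nd$. For $n>8$ and $d\le n/4$, a subgroup of such index contains all even permutations that fix some set of at most $d$ points [9, Theorem 5.2B]. Hence the coordinate functions are local.

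*Semidefinite case.* The entries of $\sqrt{Y_T}$, as functions of $T$, span an $S_n$-invariant space $\mathcal V$ of dimension less than $2^d$. Moreover $\langle Z,Y_T\rangle=\|\sqrt Z\sqrt{Y_T}\|^2$ is a sum of squares of members of $\mathcal V$. It remains to show that each irreducible component of $\mathcal V$ is spanned by local functions.

Consider the Young diagram of a component, transposed if necessary so that its first row is at least as long as its first column. The length $b$ of this row is at least $\sqrt n\ge2d$. Suppose there are at least $d$ cells below it. Fill the first $d$ cells of the first row with $1,\dots,d$. Then interleave the other $b-d$ cells of this row in any way with the first $d$ lower cells in reading order, and fill the remaining cells in reading order. This gives $\binom bd\ge2^d$ standard tableaux, which is more than the dimension allows.

So the original diagram has a row or a column of length at least $n-d$. By the branching rule, its restriction to $S_{n-d}$ contains the trivial or the sign representation. The component therefore contains a nonzero local function. The translates of this function are local and span the component. □

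**5.3 Reduction to one variable.** Write $(s)_j=s(s-1)\cdots(s-j+1)$. We need the harmonic decomposition behind Blekherman's theorem on symmetrized squares; see [26] and [12] for proofs.

**LEMMA 5.4.** *Let $d\le a/2$. There are inner product spaces $\mathcal H_0,\dots,\mathcal H_d$ of functions on $\{0,1\}^a$ with two properties.*

*(1) Every polynomial of degree at most $d$ is, on $\{0,1\}^a$, a sum of functions $|w|^i\varphi(w)$ with $\varphi\in\mathcal H_j$ and $i+j\le d$.*

*(2) For $\varphi\in\mathcal H_j$ and $\psi\in\mathcal H_{j'}$, the mean of $\varphi\psi$ over $\{|w|=s\}$ is $(s)_j(a-s)_j\langle\varphi,\psi\rangle$ if $j=j'$, and is zero otherwise.*

**LEMMA 5.5.** *In both cases there are polynomials $G_0,\dots,G_d$, nonnegative on $\{0,\dots,L\}$, such that identically in $\tau$,*
$$\tau-\frac1\alpha=\sum_{j=0}^d(\ell\tau-1)_j\,G_j(\tau),\tag{5.1}$$
*and for all $j$ and all integers $1\le h\le d$,*
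$$G_j(0)\le e^{4h}\max_{\tau\in\{h,\dots,L\}}G_j(\tau).\tag{5.2}$$

*Proof.* For each $\tau\in\{1,\dots,L\}$, average the identity of Lemma 5.3 over the admissible pairs with $|u|=\tau$. In both cases we will obtain (5.1) at these $L$ points, with a right side of degree less than $L$. It then holds identically.

*Linear case.* By Lemma 5.2, a nonnegative local function is a nonnegative combination of products of at most $d$ literals on distinct coordinates. The average of such a product is a positive constant times
$$(\ell\tau-1)_j\cdot(\tau)_i\,(L-\tau)_{i'}\,(a+1-\ell\tau)_{j'},\qquad i+i'+j+j'\le d .$$
Collect the factors after the dot, with their coefficients, into $G_j$. All these terms are nonnegative on $\{0,\dots,L\}$, and those with $i\ge1$ vanish at 0.

In a term with $i=0$, moving $\tau$ from 0 to $h$ multiplies each linear factor by at least $1-h/(L-d)\ge1-h/(3d)$. There are at most $d$ factors, so $G_j(h)\ge e^{-h}G_j(0)$.

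*Semidefinite case.* By Lemmas 5.2 and 5.3, on admissible pairs $|u|-1/\alpha$ is a sum of squares of polynomials $f(u,w)$ of degree at most $d$. Apply Lemma 5.4(1) to the coefficient of each monomial in $u$, and substitute $|w|=\ell|u|-1$. This writes $f=\sum_jf_j(u)$ on admissible pairs, where $f_j$ is a polynomial in $u$ of degree at most $2d$ with values in $\mathcal H_j$. By Lemma 5.4(2), we get (5.1) with
$$G_j(\tau)=(a+1-\ell\tau)_j\sum_f\ \mathop{\mathbf E}_{|u|=\tau}\|f_j(u)\|^2 .$$
Averaging a polynomial over $\{|u|=\tau\}$ gives a polynomial in $\tau$ of no larger degree. Thus $G_j$ has degree at most $q=5d$, and it is nonnegative on $\{0,\dots,L\}$.

For (5.2), interpolate $G_j$ at the points $h+i^2$, $0\le i\le q$. They are at most $26d^2\le L$. In Lagrange's formula for $G_j(0)$, the coefficient of the point $i=0$ is $\prod_{b=1}^q(1+h/b^2)\le e^{2h}$. For $i\ge1$ the coefficient has absolute value
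$$\frac h{i^2}\prod_{\substack{1\le b\le q\\b\ne i}}\Big(1+\frac h{b^2}\Big)\frac{b^2}{|b^2-i^2|}\ \le\ \frac{he^{2h}}{i^2}\cdot\frac{2\,(q!)^2}{(q-i)!\,(q+i)!}\ \le\ \frac{2he^{2h}}{i^2}.$$
These bounds sum to at most $e^{2h}(1+4h)\le e^{4h}$. □

**5.4 The gap.** No admissible pair has $|u|=0$, but the identity (5.1) still holds at $\tau=0$.

*Proof (of Theorem 5.1).* Since $(-1)_j=(-1)^jj!$ and all $G_j(0)\ge0$, setting $\tau=0$ gives
$$\frac1\alpha\le\sum_{j=1}^dj!\,G_j(0).$$
Fix $j\ge1$ and let $h=\lceil(2j+1)/\ell\rceil\le j$. For $\tau\in\{h,\dots,L\}$, put $s=\ell\tau-1$. Then $s\ge2j$ and $s\ge\ell\tau/2$, so
$$\binom sj=\frac sj\binom{s-1}{j-1}\ge\frac{\ell\tau}{4j}\,2^j .$$
All terms on the right of (5.1) are nonnegative at this $\tau$. Hence $j!\,G_j(\tau)\le\tau/\binom sj\le4j/(\ell2^j)$. Also $e^{4h}\le e^{4+12j/\ell}\le e^4(4/3)^j$. By (5.2),
$$\frac1\alpha\le\frac{4e^4}\ell\sum_{j\ge1}j\Big(\frac23\Big)^j=\frac{24e^4}\ell<\frac{1400}\ell\le\frac1\alpha ,$$
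which is a contradiction. □

## 6 Extensions

**6.1 A matching symmetric formulation.** For $k=\Theta(n)$, the linear bound of Theorem 5.1 is nearly the best possible.

**THEOREM 6.1.** *For every integer $\alpha\ge2$, rooted $k$-MST on the complete graph has a symmetric linear formulation of size $(e\alpha)^{n/\alpha}n^{O(1)}$ and gap at most $\alpha+2$.*

*Proof.* For each set $F\ni r$ with $|F-r|\le n/\alpha$, let $P_F$ consist of the points of $Q_0$ such that:

- $y=1$ on $F$ and $y(V-r)\ge k$;
- the capacities $\alpha x$ support a flow from $F$ that delivers $y_v$ to each $v\notin F$.

There are at most $(e\alpha)^{n/\alpha}$ such sets. The disjunctive formulation [3] of the convex hull of the $P_F$ is symmetric and has the stated size.

Every feasible tree lies in some $P_F$. To find $F$, repeatedly take a lowest non-root vertex whose remaining subtree has at least $\alpha$ vertices, put it in $F$, and remove that subtree. Serving each vertex from its nearest ancestor in $F$ then loads every edge with fewer than $\alpha$ units.

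Now let $(x,y)\in P_F$. By Lemma 2.1, $F$ can be connected at cost at most $2c\cdot x$. The flow shows that $\sum_vy_v\operatorname{dist}(v,F)\le\alpha\,c\cdot x$. So the $k$ non-root vertices nearest to $F$ can be joined to it at cost at most $\alpha\,c\cdot x$. □

**6.2 Unrooted trees.** If no root is prescribed, build the formulation for each choice of root, removing the root from its groups and lowering their requirements. The convex hull of these formulations [3] has polynomially larger size and satisfies the same bounds on the gap.

Theorem 5.1 also holds for unrooted trees with at least $k+1$ vertices. Under the costs of Section 5.1, every component of zero-cost edges has at most $k$ vertices, so $OPT\ge1$ still holds and the proof is unchanged.
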